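# On the Need for Neighborhoods in Primal-Dual Entropy Potential-Reduction Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the primal-dual entropy potential function of Tunçel and Todd can guide an algorithm for linear programming without a neighborhood of the central path. We study scaled projected steepest descent, started on the central path, with each step ending at the first stationary point of the potential. For $n$ variables and a potential parameter $0<\rho\le n$, we determine up to a constant factor how large $\rho$ may be. If $\rho$ is below an absolute constant, the duality gap is reduced by a factor $\varepsilon$ in $O((n/\rho)\ln(1/\varepsilon))$ iterations. If $\rho$ is above a second absolute constant, there is a problem with real data on which the iterates converge to a non-optimal pair. This covers Tunçel and Todd's choice $\rho=n$ for all large $n$. Finally, for that choice we give problems with integer data of polynomial length on which dividing the gap by three takes $2^{\Omega(\sqrt n)}$ iterations.

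**Keywords:** linear programming, interior-point algorithms, entropy, potential function, line search, jamming.

**AMS Classification:** 90C05, 90C51, 65K05

## 1 Introduction

A main attraction of potential functions is that they free an interior-point algorithm from the central path. With the logarithmic primal-dual potential function, one may minimize along each search direction and still have a polynomial bound (see Kojima, Mizuno and Yoshise [5]).

Tunçel and Todd [11] replaced the logarithmic barrier by the primal-dual entropy, whose second derivatives reproduce the symmetric primal and dual scalings. With $\mu:=x^Ts/n$, their potential functions are

$$\phi(x,s;\rho):=\rho\ln\mu+\sum_{j=1}^n\frac{x_js_j}{\mu}\ln\frac{x_js_j}{\mu}.\tag{1}$$

For $\rho=n$ they proved an $O(n\ln(1/\varepsilon))$ iteration bound, with the direction taken from $\phi$ and the step size from a neighborhood. Karimi, Luo and Tunçel [2] extended these directions to other values of $\rho$. They obtained an $O(\sqrt n\ln(1/\varepsilon))$ predictor-corrector algorithm and an $O(n\ln n\ln(1/\varepsilon))$ wide-neighborhood algorithm, both of which also enforce a neighborhood.

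Tunçel and Todd expected that such a safeguard would probably be needed, because the entropy term is bounded. They also noted that its gradient is unbounded, so that it does repel the iterates from the boundary. We know of no earlier result deciding which effect prevails for an algorithm that starts on the central path and uses $\phi$ alone.

We show that the answer depends on $\rho$ and changes at a constant scale. In Section 3 we prove that no neighborhood is needed when $\rho$ is a small constant, and that the bound of [11] then still holds. In Sections 4 and 5 we prove that for every $\rho$ between a large constant and $n$ the algorithm can converge to a non-optimal pair. Thus both $\rho=n$ and the traditional $\rho=\sqrt n$ fail for large $n$. Every line search in this example has only one stationary point, so no other version of exact line search avoids the failure. The example has real data. In Section 6 we give a superpolynomial lower bound for integer data when $\rho\le n$ grows faster than $\ln^2n$.

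Zigzagging between constraints is a classical cause of failure (see Wolfe [14]). Among interior-point methods, Mascarenhas [6] showed that long-step affine scaling can fail. Muramatsu and Vanderbei [8] and Wächter and Biegler [13] gave failures for semidefinite and nonconvex problems, respectively. Our example is a linear program with a central start, and the method includes centering. Its oscillation comes from the discretization error of the steps themselves, measured against two constraints that have high-order contact with the continuous trajectory. The lower bounds of Todd and Ye [10] and of Allamigeon, Benchimol, Gaubert and Joswig [1] are of a different kind, since they are compatible with upper bounds polynomial in $n$ and $\ln(1/\varepsilon)$.

## 2 The Method and Related Entities

We consider the pair

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

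with $x,s\in\mathbb R^n$. Let $\mathcal U$ be the null space of $A$. A subspace $\mathcal U$ and a positive pair $(x^0,s^0)$ specify a problem, with $b=Ax^0$ and $c=s^0$, for which that pair is strictly feasible. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Throughout, $0<\rho\le n$ and $\eta:=\rho/n$. For a positive pair, put

$$\pi_j:=x_js_j,\qquad t_j:=\frac{\pi_j}{\mu},\qquad \delta:=\frac1n\sum_jt_j\ln t_j,\qquad \ln\nu:=\frac{\sum_j\pi_j\ln\pi_j}{\sum_j\pi_j}-\eta .$$

Then $\partial\phi/\partial\pi_j=\mu^{-1}\ln(\pi_j/\nu)$. The projected steepest-descent direction in the symmetric scaling is therefore the solution of

$$dx\in\mathcal U,\qquad ds\in\mathcal U^\perp,\qquad s_j\,dx_j+x_j\,ds_j=\pi_j\ln(\nu/\pi_j)\quad\text{for all }j.\tag{2}$$

For $\rho=n$ this is the direction of [11].

Along the ray $(x+\alpha\,dx,\ s+\alpha\,ds)$, primes denote derivatives in $\alpha$. We have

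$$h(\alpha):=\mu(\alpha)\phi'(\alpha)=\sum_j\pi_j'(\alpha)\ln\frac{\pi_j(\alpha)}{\nu(\alpha)},\qquad h(0)<0 .$$

**The algorithm** moves to the first zero of $h$ and repeats. If $h$ has no zero before the ray leaves the positive orthant, it moves to the boundary point and stops. When that boundary point has $\mu>0$ and some $\pi_j$ has a simple zero there, $h$ tends to $+\infty$, so a zero exists. The algorithm is invariant under positive scalings $(x_j,s_j)\mapsto(\lambda_jx_j,s_j/\lambda_j)$.

**Lemma 2.1** *On the strictly feasible part of the ray:*

*(a) $\mu(\alpha)=(1-\alpha\eta)\mu(0)$.*

*(b) $\pi_j(\alpha)\le\pi_j(0)^{1-\alpha}\nu(0)^\alpha$.*

*(c) At every zero of $h$,*
$$h'\ \ge\ \sum_j\pi_j\Big(\frac{\pi_j'}{\pi_j}-\frac{\mu'}{\mu}\Big)^2+\sum_j\pi_j''\ln\frac{\pi_j}{\nu}.$$

*Proof.* For (a), sum the equations in (2) and use $dx^Tds=0$. For (b), apply $1+z\le\exp z$ to both factors of $\pi_j(\alpha)/\pi_j(0)$.

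For (c), note that $\ln\nu=\phi/n+(1-\eta)\ln\mu-\eta$. Hence $\nu'/\nu=(1-\eta)\mu'/\mu$ at a zero of $h$. Differentiating $h$ there gives the right-hand side plus $\rho(\mu')^2/\mu$. □

**Lemma 2.2** *Let $x=s=e$, let $p$ be the projection of $e$ onto $\mathcal U$, and put $\gamma:=\alpha\eta$. The ray is $(e-\gamma p,\ e-\gamma(e-p))$, and on it*
$$t_j=1+\chi\,p_j(1-p_j),\qquad \chi:=\gamma^2/(1-\gamma).$$
*The function $h$ has at most one zero, and $h'>0$ there.*

*Proof.* The formulas follow from (2). They give $\phi=-\rho\operatorname{arccosh}(1+\chi/2)+\sum_jt_j\ln t_j$, which has a positive second derivative in $\chi$. □

We shall prescribe the first step by means of two artificial variables, a familiar initialization device (see [4]). Split the indices into a *core* $\mathcal C$ and two further indices $\mathrm I$ and $\mathrm{II}$.

**Lemma 2.3** *Let $p^T(e-p)=0$, $p_{\rm I}\ne0$ and $p_{\rm II}\ne1$, and let $U_0$ be a subspace of $\mathbb R^{\mathcal C}$. Define*
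$$U:=\Big\{\xi:\ (e-p)^T\xi=0,\ \ \xi_{\mathcal C}-\frac{\xi_{\rm I}}{p_{\rm I}}\,p_{\mathcal C}\in U_0\Big\}.$$
*Then $p$ is the projection of $e$ onto $U$, and*
$$U^\perp=\Big\{\sigma:\ p^T\sigma=0,\ \ \sigma_{\mathcal C}-\frac{\sigma_{\rm II}}{1-p_{\rm II}}(e-p)_{\mathcal C}\in U_0^\perp\Big\}.$$

*Proof.* The first space is spanned by $p$ and its members with $\xi_{\rm I}=0$. The second is spanned by $e-p$ and its members with $\sigma_{\rm II}=0$. These spanning sets are orthogonal to each other, and the dimensions are $1+\dim U_0$ and $1+\dim U_0^\perp$. □

## 3 Convergence Results for Small Parameters

Put $v:=t-e$ and $D:=\|v\|$. All constants in this section are absolute.

**Lemma 3.1** *There are $D_0\in(0,1)$ and $\rho_0>0$ with the following property. If $\rho\le\rho_0$ and $D\le D_0$, then the step size is at least $1/2$, and the next iterate is either optimal or strictly feasible with $D\le D_0$.*

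*Proof.* We choose $D_0$ small, and then $\rho_0$ small compared with $D_0^2$. For $D\le D_0$ we have $D^2/4\le n\delta\le D^2$. By (2),

$$v(\alpha)=v+\frac{\alpha g+\alpha^2\zeta}{1-\alpha\eta},\qquad g_j:=t_j(\delta-\ln t_j),\qquad \zeta_j:=\frac{dx_j\,ds_j}{\mu}.\tag{3}$$

Let $G:=\rho\eta+D^2$. Then $g=-v+O(D^2)$ in norm, and $\eta D\le G$. The scaled primal and dual directions are orthogonal, so

$$\|\zeta\|\le\tfrac12\sum_jt_j(\delta-\eta-\ln t_j)^2=O(G).$$

For $0\le\alpha\le2$ we obtain $v(\alpha)=(1-\alpha)v+O(G)$ and $v'(\alpha)=-v+O(G)$. This part of the ray is therefore strictly feasible, and on it

$$\phi'(\alpha)=-\frac{\rho\eta}{1-\alpha\eta}+(\alpha-1)D^2+O(G^{3/2}).\tag{4}$$

For $\alpha\le1/2$, this is at most $-G/2+O(G^{3/2})<0$. It remains to bound the new value of $D$.

*Case 1: $D^2\ge\rho$.* Here $\rho\eta\le D^4$, so (4) gives $\phi'(3/2)>0$. The step size lies in $(1/2,3/2)$, and the new value of $D$ is at most $D/2+O(D^2)\le D$.

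*Case 2: $D^2<\rho$.* Suppose that $\|v(\alpha)\|$ reaches $D_0$ during the step, for the first time at $\hat\alpha$. Put $\theta:=1-\alpha\eta$ and $\sigma:=-\ln\theta$. Since $\phi$ decreases on $[0,\hat\alpha]$, we have $\|v(\alpha)\|^2\le4\rho(1+\sigma)$ there. Thus the values $\theta=1,\frac12,\frac14$ all occur before $\hat\alpha$, and $v(\alpha)=O(\sqrt\rho)$ at each of them.

By (3), $v(\alpha)=v^0+v^1\theta+v^2/\theta$ for fixed vectors $v^0,v^1,v^2$. Interpolation at the three values shows that these vectors are $O(\sqrt\rho)$. Hence $dv/d\sigma=v(\alpha)+O(\sqrt\rho)$. At $\hat\alpha$,

$$\frac{d\phi}{d\sigma}=-\rho+\sum_j\ln t_j\,\frac{dv_j}{d\sigma}\ \ge\ -\rho+\tfrac12D_0^2-O(D_0\sqrt\rho)>0,$$

a contradiction. So $\|v(\alpha)\|<D_0$ during the step, and the step can reach the boundary only where $\mu=0$. □

**Theorem 3.1** *Let $\rho\le\rho_0$, and start from a strictly feasible pair with $\|t-e\|\le D_0$. Then the algorithm reduces the duality gap to $\varepsilon$ times its initial value within $\lceil(2n/\rho)\ln(1/\varepsilon)\rceil$ iterations.*

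*Proof.* By Lemmas 3.1 and 2.1(a), each iteration multiplies the gap by at most $1-\rho/(2n)$. □

## 4 Development of the Counterexample

The example has three parts. Many copies of a small *base problem* follow a smooth vector field. *Ballast* variables bring the dimension up to $n$. Two further inequalities, the *walls*, hardly affect the motion of the other variables but end every line search. We shall place the walls so that they are met alternately, after geometrically shrinking steps.

**The base problem.** It has 22 variables, with core $\{1,\dots,20\}$. For small $\varepsilon>0$, put

$$p_{\rm I}:=2-2\varepsilon,\qquad p_{\rm II}:=-1+2\varepsilon,\qquad p_j:=j/12\quad(1\le j\le6).$$

Give $p_7,\dots,p_{20}$ the common value in $(0,1/2)$ for which $p^T(e-p)=0$. This value exists because $0<(4-161/144)/14<1/4$. Let

$$\bar x:=e-p/2,\qquad \bar s:=(e+p)/2 .$$

Then $\bar x_{\rm I}=\bar s_{\rm II}=\varepsilon$. The first six products $\bar x_j\bar s_j=\frac12+\frac14p_j(1-p_j)$ are distinct and exceed $1/2$. Let $U$ be given by Lemma 2.3 with $U_0:=\{\xi:\xi_5/\bar x_5=\xi_6/\bar x_6\}$.

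In this section and the next, $x$, $s$ and $\pi$ refer to the base problem. A ballast variable has a zero column in $A$, value $\beta$ and dual slack $1$. Put $u:=(x,s,\beta)$ and $\bar u:=(\bar x,\bar s,1/2)$.

For $M$ identical copies of the base problem and $N$ identical ballast variables, direction (2) is a smooth vector field $F(u)=(\xi,\sigma,\beta\ln(\nu/\beta))$. With $\lambda:=M/N$, it is defined by

$$\xi\in U,\quad\sigma\in U^\perp,\quad s_j\xi_j+x_j\sigma_j=\pi_j\ln\frac\nu{\pi_j},\qquad \ln\nu=\frac{\beta\ln\beta+\lambda\sum_j\pi_j\ln\pi_j}{\beta+\lambda\sum_j\pi_j}-\eta .\tag{5}$$

These equations also make sense for $\lambda=0$ and for $\eta=0$. Writing $F'$ and $F''$ for derivatives in $u$, define

$$f_1:=F,\qquad f_2:=F'f_1,\qquad f_3:=F'f_2,\qquad f_4:=\tfrac12F''[f_1,f_1].$$

**Lemma 4.1** *Let $\varepsilon$ be small enough and $\lambda=0$. For every $\eta\in[0,1]$, the vector $p$ and the $x$-parts of $f_1(\bar u),\dots,f_4(\bar u)$ are linearly independent.*

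*Proof.* We first pass to the limit $\varepsilon\to0$. When $x_{\rm I}=s_{\rm II}=0$, system (5) forces $\xi_{\rm I}=\sigma_{\rm II}=0$. By Lemma 2.3 it then reduces to the nonsingular system for the core alone, with subspace $U_0$. So near the limit of $\bar u$,

$$F=F^0+F^1x_{\rm I}\ln x_{\rm I}+F^2s_{\rm II}\ln s_{\rm II},$$

where $F^0,F^1,F^2$ are smooth in $(u,\varepsilon,\eta)$. The $x_{\rm I}$-component of $F$ is $x_{\rm I}(\ln(\nu/\pi_{\rm I})-\sigma_{\rm I}/s_{\rm I})$, and the $s_{\rm II}$-component has the symmetric form.

Call a quantity negligible if it is $O(\varepsilon|\ln\varepsilon|^k)$ for some $k$. Call a bounded vector tame if its $x_{\rm I}$- and $s_{\rm II}$-components are negligible. At $\bar u$, these two components of $F$ and the two singular terms above are negligible. They remain so when differentiated once or twice in tame directions. Hence $f_1,\dots,f_4$ are tame, and their core components converge, uniformly in $\eta$, to those computed for the core alone. Since $p_{\rm I}\to2$ and $[0,1]$ is compact, it suffices to prove that the four $x$-parts are independent for the core alone.

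There $\beta$ has velocity $-\eta\beta$. For $j\le4$, the slack $s_j$ is constant and $x_j$ has velocity $-x_j(\eta+\omega)$, where $\omega:=\ln(\pi_j/\beta)$. The $x_j$-components of $f_1,\dots,f_4$, divided by $x_j$, are

$$-(\eta+\omega),\qquad(\eta+\omega)^2+\omega,\qquad\eta^2-(\eta+\omega+1)\big((\eta+\omega)^2+\omega\big),\qquad-\omega^2/2 .$$

Four distinct values of $\omega$ occur, so any linear relation among the $x$-parts is an identity among these polynomials. Comparing coefficients shows that there is none if $\eta>0$. If $\eta=0$, the only candidate, up to a multiple, is $f_1+f_2+2f_4=0$.

Coordinates 5 and 6 exclude this candidate. Scale them so that $x_5=x_6=:x$, $s_5=:s$ and $s_6=1-s$. Put $E(s):=s\ln s+(1-s)\ln(1-s)$ and $\omega:=\ln(x/\beta)+E(s)$. For $\eta=0$ the velocities of $x$ and $s$ are $-x\omega$ and $g:=-s(1-s)E'(s)$. The $x$-components of $f_1$, $f_2$ and $2f_4$ are

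$$-x\omega,\qquad x\omega(\omega+1)-xE'g,\qquad -x\omega^2+2x\omega E'g+xE'g .$$

Their sum is $2x\omega E'g$. Here $\omega=s\ln(\pi_5/\beta)+(1-s)\ln(\pi_6/\beta)>0$, and $E'g\ne0$ because $\pi_5\ne\pi_6$. □

We fix such an $\varepsilon$. Note that $e+p-\bar x=3p/2$. By continuity there are $\lambda_0>0$ and a closed ball $\mathcal B$ of positive vectors around $\bar u$ such that

$$e+p-x\ \text{ and the $x$-parts of }f_1(u),\dots,f_4(u)\text{ are independent}\tag{6}$$

for all $u\in\mathcal B$, $\lambda\in[0,\lambda_0]$ and $\eta\in[0,1]$. We may also assume that $\pi_1\ne\pi_2$ and $\beta\ge0.4$ on $\mathcal B$.

**The step sizes.** Given small positive ratios $r_k$, let $a_1:=\tau$ and $a_{k+1}:=r_ka_k$. Define

$$T_k:=\sum_{l\ge k}a_l,\qquad P_k:=\sum_{k\le l<l'}a_la_{l'},\qquad V_k:=\sum_{l\ge k}a_lT_l^2,$$

$$Q_k:=\frac{P_k}{T_k^2},\qquad R_k:=\frac1{V_k}\sum_{l\ge k}a_lP_l .$$

The numbers $Q_k$ and $R_k$ are fixed functions of $(r_k,r_{k+1},\dots)$. The *reference ratios* are $\bar r_1:=2r$, $\bar r_k:=r$ for even $k$, and $\bar r_k:=3r$ for odd $k\ge3$. Bars denote values at the reference ratios. Put $\kappa_1:=\bar R_2$ and $\kappa_2:=\bar R_3$.

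**Lemma 4.2** *If $r$ is small enough, then $R_k-r_k$ has Lipschitz constant at most $1/2$, in the supremum norm, on sequences of ratios in $(0,4r]$. Moreover,*

$$\bar Q_2<\kappa_1<\kappa_2<\bar Q_3,\qquad \kappa_1<\bar Q_1<\kappa_2,\qquad\kappa_1<\bar R_1<\kappa_2 .\tag{7}$$

*Proof.* Expand in the ratios. Both $P_k/a_k^2$ and $\sum_{l\ge k}a_lP_l/a_k^3$ equal $r_k$ plus monomials of degree at least two. Both $T_k^2/a_k^2$ and $V_k/a_k^3$ equal $1$ plus monomials of positive degree. In each series the number of monomials of a given degree grows polynomially with the degree. So $Q_k-r_k$ and $R_k-r_k$ are $O(r^2)$ and have Lipschitz constants $O(r)$.

This proves everything except $\bar Q_2<\kappa_1$ and $\kappa_2<\bar Q_3$. These follow because $R_k$ is a convex combination of $Q_k$ and $R_{k+1}$ with positive weights, and $\bar R_4=\kappa_1$. □

We fix such an $r$. The remaining constants are chosen in this order: $\Delta\le r/2$ small, then $\tau$ small, then $M:=\lceil\tau^{-50}\rceil$, and finally $\rho_1$ large. We assume $\rho_1\le\rho\le n$ and put $N:=n-22M-2$, so that $N\ge0.9n$ and $\lambda\le\lambda_0$.

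Until the end of Section 5, implied constants depend only on the base problem, $\mathcal B$, $\lambda_0$ and $r$. We write $A\asymp B$ if $A/B$ lies between two positive constants of this kind.

**The walls.** Let $\mathcal K$ be the set of all sequences $(r_k)_{k\ge2}$, $(w_k)_{k\ge0}$ with $|r_k-\bar r_k|\le\Delta$, $w_k\in\mathbb R^{45}$ and $\|w_k\|\le1$. We always take $r_1=2r$. An element of $\mathcal K$ defines a trial trajectory

$$u_1:=\bar u+\tau^4w_0,\qquad u_{k+1}:=u_k+a_kF(u_k)+a_k^4w_k .\tag{8}$$

It stays within $O(\tau)$ of $\bar u$ and converges to some $u^*=(x^*,s^*,\beta^*)$.

For $\ell\in\mathbb R^{22}$, write $\ell f$ for the inner product of $\ell$ with the $x$-part of $f$. Put $\iota_1:=1$ and $\iota_2:=-1$. From now on $f_1,\dots,f_4$ are evaluated at $u^*$. For $m=1,2$, let $\ell_m$ be the least-norm solution of

$$\ell_m^T(e+p-x^*)=0,\qquad\ell_mf_1=\ell_mf_2=0,\qquad\ell_mf_3=\iota_m,\qquad\ell_mf_4=\iota_m(\kappa_m-1).\tag{9}$$

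By (6), $\ell_m$ is $O(1)$ and depends continuously on $u^*$. Define the slack of wall $m$ and its rate of change by

$$Z_m(u):=\ell_m^T(x-x^*),\qquad q_m(u):=\ell_mF(u).$$

At *stage* $k$, the *target* wall is $j=1$ if $k$ is odd and $j=2$ if $k$ is even. The other wall is denoted by $i$. The line from $u_k$ in the direction $F(u_k)$ meets the target at

$$\hat u_k:=u_k+\hat a_kF(u_k),\qquad\hat a_k:=-Z_j(u_k)/q_j(u_k).$$

**Lemma 4.3** *For every element of $\mathcal K$ and every $k$, with $a:=a_k$:*

*(a) $Z_j(u_k)\asymp a^3$ and $-q_j(u_k)\asymp a^2$. If $k=1$, the same holds for wall $i$. If $k\ge2$, then $q_i(u_k)\asymp a^2$.*

*(b) The number $d_k:=\iota_j|q_j(u_k)|(\hat a_k-a_k)/V_{k+1}$ equals $R_{k+1}-\bar R_{k+1}+O(\tau)$.*

*(c) $\hat a_k\asymp a$, $\ Z_i(\hat u_k)\asymp a^3$ and $q_j(\hat u_k)\asymp a^2$.*

*Proof.* By (8), $u_k-u^*=-\sum_{l\ge k}a_lF(u_l)+O(a^4)$. Also $\sum_{l\ge k}a_lT_l=T_k^2-P_k$. Successive Taylor expansions give

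$$u_k-u^*=-T_kf_1+(T_k^2-P_k)f_2+O(a^3),$$
$$F(u_k)=f_1-T_kf_2+(T_k^2-P_k)f_3+T_k^2f_4+O(a^3).$$

Applying (9), and then summing over the tail, we find

$$q_m(u_k)=\iota_mT_k^2(\kappa_m-Q_k)+O(a^3),\qquad Z_m(u_k)=\iota_mV_k(R_k-\kappa_m)+O(a^4).\tag{10}$$

Here $Q_k$ and $R_k$ are within $O(\Delta)$ of their reference values, which have period two for $k\ge2$. So (a) follows from (7).

Next,
$$|q_j(u_k)|(\hat a_k-a_k)=Z_j(u_k)+a_kq_j(u_k)=Z_j(u_{k+1})+O(a^4).$$
Since $\kappa_j=\bar R_{k+1}$, part (b) follows from (10).

By (b), $\hat a_k-a_k=O((\Delta+\tau)a)$. Also $\hat u_k-u_{k+1}=(\hat a_k-a_k)F(u_k)+O(a^4)$. Within distance $O(a)$ of $u^*$, the derivative of $Z_i$ in the direction $F(u_k)$ is $O(a^2)$, and that of $q_j$ is $\ell_jf_2+O(a)=O(a)$. So the values of $Z_i$ and $q_j$ at $\hat u_k$ differ from those at $u_{k+1}$ by $O((\Delta+\tau)a^3)$ and $O((\Delta+\tau)a^2)$, respectively. Now apply (a) at stage $k+1$, where the walls have exchanged roles. □

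**The linear program.** To an element of $\mathcal K$ we attach a problem with $n$ variables. It consists of $M$ copies of the base problem, $N$ ballast variables, and two wall variables $z_1,z_2$, whose dual slacks we call $y_1,y_2$. A primal direction lies in $\mathcal U$ when its part in each copy lies in $U$ and its $z_m$-component is $\ell_m^T$ times the average of these parts. There are $2M+2$ equality constraints.

The starting pair has all copy and ballast variables, and their dual slacks, equal to $1$, and

$$z_m^0:=\ell_m^T(e-x^*)=-\ell_m^Tp,\qquad y_m^0:=1/z_m^0 .$$

By (9) and Lemma 4.3(a), $\frac32z_m^0=Z_m(\bar u)=Z_m(u_1)+O(\tau^4)\asymp\tau^3$. The starting pair is thus positive and lies on the central path.

By symmetry, the copies remain identical, and so do the ballast variables. An iterate is described by a *state* $(u,z,y)$, and every iterate satisfies $z_m=Z_m(u)$.

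## 5 Nonconvergence Results

We show that for some element of $\mathcal K$ the algorithm follows the trial trajectory. An iteration depends only on $\mathcal U$ and the current pair. We may therefore also apply it to positive states with $z_m\ne Z_m(u)$.

Put $\theta_m:=y_mz_m$, $L_m:=\ln(\nu/\theta_m)$ and $\Pi:=\theta_1L_1+\theta_2L_2$. Suppose that $u\in\mathcal B$ and that $\theta_1,\theta_2$ are small. Then $\ln\nu$ differs from its value in (5) by $O(\Pi/n)$. In each copy, the dual condition in (2) reads

$$ds+(dy_1\ell_1+dy_2\ell_2)/M\in U^\perp .$$

Let $(\xi^m,\sigma^m)$ solve $\xi^m\in U$, $\sigma^m+\ell_m\in U^\perp$ and $S\xi^m+X\sigma^m=0$, where $X:=\operatorname{diag}(x)$ and $S:=\operatorname{diag}(s)$. Put $H_{mm'}:=\ell_m^T\xi^{m'}$. By linearity,

$$du=F(u)+O(\|dy\|/M+\Pi),\qquad dz=q(u)+H\,dy/M+O(\Pi),\tag{11}$$

$$y_m\,dz_m+z_m\,dy_m=y_mz_mL_m .\tag{12}$$

The matrix $H$ is $O(1)$. For $\xi\in U$ we have $\ell_m^T\xi=\xi^TSX^{-1}\xi^m$. The $x$-part of $f_3$ lies in $U$, and $\ell_mf_3=\pm1$. The Cauchy–Schwarz inequality therefore gives $H_{mm}\asymp1$.

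Call a line search *regular* if $h$ has exactly one zero on the strictly feasible part of the ray, and $h'>0$ there.

**Lemma 5.1** *The first line search is regular. It ends with $u=\bar u+O(\tau^{44})$ and $y_1,y_2\le\tau^{30}$.*

*Proof.* Divide the direction by $\eta$, so that the step parameter is $\gamma$. The same elimination as above gives

$$(dx,ds)=-(p,\,e-p)+O(\|dy\|/M),\qquad dz=z^0+H\,dy/M,\qquad y_m^0\,dz_m+z_m^0\,dy_m=-1 .$$

Since $y_m^0\asymp\tau^{-3}$, we get $dz_m=z_m^0(1+O(\tau^{44}))$ and $dy_m=-2y_m^0(1+O(\tau^{44}))$. The ray thus ends at some $\bar\gamma=\frac12+O(\tau^{44})$, where only $y_1$ or $y_2$ or both vanish. By Lemma 2.2 the line search is regular.

The ballast variables have normalized product $1$ along the whole ray. So for $\gamma\le\bar\gamma-\tau^{44}$, the $\gamma$-derivative of the sum in (1) is bounded in terms of $\tau$ alone. The derivative of $\rho\ln\mu$ is at most $-\rho_1$. For large $\rho_1$, the step therefore ends within $\tau^{44}$ of $\bar\gamma$, where $y_m=O(\tau^{41})$. □

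The next lemma describes a line search that is stopped by a wall.

**Lemma 5.2** *Let $0<a\le\tau$, $u=\bar u+O(\tau)$ and $du=O(1)$. Suppose that the ray ends at $\bar\alpha=O(a)$, where the only vanishing variable is one of $z_j,y_j$. Suppose also that on $[0,\bar\alpha)$,*

$$\theta_1,\theta_2\le a,\qquad(|\theta_i'|+|\theta_i''|)L_i\le1,\qquad|\theta_j'|+|\theta_j''|\le aM .$$

*Then the line search is regular, and at its end $-\theta_j'L_j\ge c_0M$ for a constant $c_0>0$.*

*Proof.* Along the ray, $\ln(\beta/\nu)=\eta+O(M/n)=\eta(1+O(M/\rho))>0$. So $d\beta<0$, and the ballast contributes negatively to $h$. Each copy contributes

$$-\sum_l\pi_l\ln^2(\pi_l/\nu)+O(\tau).$$

This is below a negative constant, because $\pi_1\ne\pi_2$ on $\mathcal B$. Wall $i$ contributes at most $1$. Hence $-\theta_j'L_j\ge c_0M$ at every zero of $h$. In particular, $L_j\ge c_0/a$ there.

Now apply Lemma 2.1(c), keeping only wall $j$ in the first sum. We have $\theta_j=\nu\exp(-L_j)$ and $\mu'/\mu=O(1)$, and the ballast products are linear in $\alpha$. So at every zero of $h$,

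$$h'\ \ge\ \frac{(\theta_j')^2}{4\theta_j}-O(ML_j)\ \ge\ \frac{c_0^2M^2\exp(L_j)}{4\nu L_j^2}-O(ML_j)>0 .$$

Since $h(0)<0$ and $h\to+\infty$ at $\bar\alpha$, there is exactly one zero. □

Call a positive state *ready for stage $k$* if $u=u_k$, $z_j=Z_j(u_k)$, $y_j\le a_k^{20}$, and

- for $k=1$: $\ z_i=Z_i(u_1)$ and $y_i\le a_1^{30}$;
- for $k\ge2$: $\ z_i\le a_k^{10}$ and $z_iL_i\ge1$.

A stage takes two iterations. The first runs into the target wall. The second is much shorter and releases the iterate from that wall.

**Lemma 5.3** *Start from a state ready for stage $k$, and let $a:=a_k$. The next two line searches are regular and lead to a state with $u=\hat u_k+O(a^{11})$. Replacing $u$ by $u_{k+1}$ and $z_i$ by $Z_i(u_{k+1})$ in that state gives a state ready for stage $k+1$.*

*Proof.* Put $\Theta_m:=y_m(L_m+1/z_m)^2$. Then $\theta_mL_m\le\Theta_m$, and (12) gives

$$dy_m=y_m(L_m-dz_m/z_m),\qquad|dy_m|\le\Theta_m(1+|dz_m|).\tag{13}$$

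*First iteration.* Since $z_j\asymp a^3$ and $y_j\le a^{20}$, we have $\Theta_j\le a^{13}$. For $k=1$ the same estimate gives $\Theta_i\le a^{23}$. For $k\ge2$ we have $L_i\ge1/z_i\ge a^{-10}$ and $y_i=\nu\exp(-L_i)/z_i$, so

$$\Theta_i\le4\nu L_i^3\exp(-L_i)\le a^{23}.$$

Now (11) and (13) give $dz=q(u_k)+O(a^{13})$ and $du=F(u_k)+O(a^{13})$. By Lemma 4.3(a), each wall has either $dz_m<0$ or $z_mL_m\ge1>dz_m$. Hence

$$0<dy_m\le y_m(L_m+1/z_m).$$

The variable $z_j$ vanishes at $\bar\alpha=\hat a_k+O(a^{12})$. At that point $z_i\asymp a^3$. For $k=1$ this follows from Lemma 4.3(c), and for $k\ge2$ from $dz_i\asymp a^2$. Thus $z_i$ stays above a constant fraction of its initial value, and $L_i$ increases by at most $O(1)$ along the ray. In terms of the initial values,

$$y_m(\alpha)\le\Theta_m,\qquad|\theta_m'|+|\theta_m''|=O(a^2)\,y_m(L_m+1/z_m).$$

So Lemma 5.2 applies. At the new iterate, $-\theta_j'\le|dz_j|\,y_j=O(a^2)y_j$, and therefore $L_j\ge M/y_j\ge a^{-13}$. Using $z_j=\nu\exp(-L_j)/y_j$, we obtain

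$$z_j(L_j+M/y_j)\le2\nu L_j^2\exp(-L_j)\le a^{40}.\tag{14}$$

In particular, the step size is $\hat a_k+O(a^{12})$. By Lemma 4.3(c), the new state satisfies

$$u=\hat u_k+O(a^{12}),\qquad q_j(u)\asymp a^2,\qquad z_i\asymp a^3,\qquad y_i\le a^{23},\qquad y_j\le a^{13},$$

and also $q_i(u)=O(a^2)$.

*Second iteration.* Now $\Theta_i\le a^{16}$ and $\Pi=O(a^{16})$. By (12) and (14),

$$dz_j=z_j(L_j-dy_j/y_j),\qquad|dz_j|\le a^{40}(1+|dy_j|/M).$$

Insert this, and (13) for wall $i$, into (11). Since $H_{jj}\asymp1$, we get

$$dy_j/M=-q_j(u)/H_{jj}+O(a^{16}).$$

Consequently $-dy_j\asymp Ma^2$, $\ 0<dz_j\le a^{40}$, $\ dz_i=O(a^2)$ and $du=O(1)$. The variable $y_j$ vanishes at $\bar\alpha=O(a^{11})$.

Both $dz_i/z_i$ and $dy_i/y_i$ are at least $-O(1/a)$. So $z_i$ and $y_i$ keep at least half of their values along the ray. Also $|dy_i|\le y_i(L_i+1/z_i)\le a^{16}$. As before, wall $i$ satisfies the hypothesis of Lemma 5.2. So does wall $j$, because $|\theta_j'|+|\theta_j''|=O(Ma^{40})$.

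At the new iterate, $-\theta_j'\le|dy_j|\,z_j=O(Ma^2)z_j$. Lemma 5.2 then gives $z_jL_j\ge2$. Furthermore,

$$u=\hat u_k+O(a^{11}),\qquad z_j\le2a^{40}\le a_{k+1}^{10},\qquad y_i\le2a^{23}\le a_{k+1}^{20}.$$

The replacement in the statement changes $L_j$ by $O(1)$, so it leaves $z_jL_j\ge1$. The walls exchange roles at stage $k+1$, and the state is ready for that stage. □

We use Tychonoff's theorem [12]: a continuous map from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.

**Theorem 5.1** *There are absolute constants $\rho_1$ and $m_1$ such that the following holds whenever $\rho_1\le\rho\le n$. There is a linear program with real data, $n$ variables and $m_1$ equality constraints, and a point on its central path with duality gap $n$, from which the algorithm converges to a pair with duality gap greater than $n/3$. In every iteration, the step goes to the only stationary point of $\phi$ on the strictly feasible part of the ray, which is its global minimizer there.*

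*Proof.* The set $\mathcal K$ is convex, and it is compact in the product topology. We define a map on it as follows.

Given an element of $\mathcal K$, form its linear program and perform the first iteration. Call the resulting $u$-part $u^{[0]}$. Replace $u$ by $u_1$ and each $z_m$ by $Z_m(u_1)$. By Lemma 5.1, the state is ready for stage 1. For $k=1,2,\dots$, perform two iterations, call the resulting $u$-part $u^{[k]}$, and make the replacement of Lemma 5.3. The image of the element is

$$w_0^+:=\frac{u^{[0]}-\bar u}{\tau^4},\qquad w_k^+:=\frac{u^{[k]}-\hat u_k}{a_k^4},\qquad r_{k+1}^+:=r_{k+1}-d_k\qquad(k\ge1).$$

Lemmas 5.1 and 5.3 give $\|w_k^+\|\le1$. By Lemmas 4.3(b) and 4.2,

$$|r_{k+1}^+-\bar r_{k+1}|\le\big|(r_{k+1}-R_{k+1})-(\bar r_{k+1}-\bar R_{k+1})\big|+O(\tau)\le\Delta/2+O(\tau)\le\Delta .$$

So the image lies in $\mathcal K$.

The series defining $u^*$ and $V_k$ converge uniformly on $\mathcal K$. Hence these quantities, the walls and the starting pair are continuous on $\mathcal K$. Each coordinate of the image involves finitely many line searches, all regular, so it is continuous too. The map therefore has a fixed point.

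At the fixed point, $d_k=0$, so $\hat a_k=a_k$. Comparing with (8) gives $u^{[k]}=u_{k+1}$ for all $k\ge0$. The algorithm preserves the equations $z_m=Z_m(u)$. By induction, none of the replacements changes anything, and the states we constructed are the actual iterates.

These iterates converge to the state $(u^*,0,0)$, whose duality gap is at least $N\beta^*\ge0.36n$. All line searches are regular, and we take $m_1:=2M+2$. □

For $\rho=n$, the algorithm of [11] solves the same problem, from the same point and with the same direction formula, in $O(n\ln(1/\varepsilon))$ iterations. Only the step size rule differs.

Regular line searches persist under small changes of the data. Scale the starting pair to $(e,e)$ and approximate $\mathcal U$ by rational subspaces. This gives rational problems, with $n$ fixed, on which arbitrarily many iterations leave the gap above $n/3$. So for $\rho_1\le\rho\le n$ there is no iteration bound in terms of $n$ and the accuracy alone, even for rational data.

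## 6 Effects on Problems with Integer Data

The last remark does not exclude a bound polynomial in the length of the data. We now exclude that as well, for larger $\rho$. The first line search will make a block of products exponentially small, after which the block must trace the solutions of a parametric linear program. The block is of the Klee–Minty type [3] (see also Murty [9]). That interior trajectories near the boundary can imitate pivoting is due to Megiddo and Shub [7]. Here the algorithm gets there by itself from the central path.

Let $m$ be an integer with $Cm^2\le\rho\le n\le2^m$, where $C$ is a large absolute constant. Then $m$ is large too. Implied constants in this section are absolute.

The core consists of indices $(l,+)$ and $(l,-)$ for $1\le l\le m$, together with a set $J$ of $n-2m-2$ indices. Put

- $p=2$ at $\mathrm I$ and at each $(l,+)$;
- $p=-1$ at $\mathrm{II}$ and at each $(l,-)$;
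- $p=1/2$ at $16(m+1)$ indices of $J$, and $p=1$ on the rest of $J$.

Then $p^T(e-p)=0$. As before, let $\bar x:=e-p/2$ and $\bar s:=(e+p)/2$. With $\omega_l:=8^{-l-m}$, introduce the scaled variables

$$z_l^+:=\frac{3x_{l,+}}{2\omega_l},\qquad y_l^+:=\frac{2\omega_l s_{l,+}}3,\qquad z_l^-:=\frac{4x_{l,-}}3,\qquad y_l^-:=\frac{3s_{l,-}}4 .$$

Let $U_0$ be the direction space of the affine set of core vectors that satisfy, for some $v_0,\dots,v_m$,

$$v_0=1-\frac n2+\sum_{j\in J}\bar s_jx_j,\qquad z_l^\pm=v_l\mp(2v_{l-1}-1)\quad(1\le l\le m).\tag{15}$$

This set contains $\bar x_{\mathcal C}$, with all $v_l=1$. Taking orthogonal complements shows that $\bar s_{\mathcal C}+U_0^\perp$ is described by

$$y_l^++y_l^-=\omega_l+2(y_{l+1}^+-y_{l+1}^--\omega_{l+1}),\qquad s_j=\bar s_j\big(1+2(y_1^+-y_1^--\omega_1)\big)\quad(j\in J),\tag{16}$$

where the first parenthesis is omitted for $l=m$.

Let $\mathcal U$ be the subspace given by Lemma 2.3, and start at $x=s=e$. After eliminating $v_0$ and $v_l=(z_l^++z_l^-)/2$, the problem has $m+1$ equality constraints. Its data can be taken to be integers of $O(m)$ bits.

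Put $\varepsilon:=2^{-20m}$ and $\Lambda(v):=|2v-1|$. Let $\Gamma$ be the polygonal path followed by the algorithm after its first iteration, for as long as the gap is at least $n/2-1$.

**Lemma 6.1** *On $\Gamma$, the gap is at most $n/2+\varepsilon$, all products are at most $9/16+\varepsilon$, and all products outside $J$ are at most $\varepsilon$.*

*Proof.* In the first step, the $2m+2$ indices outside $J$ share the value $t=1-2\chi\ge1-2\gamma$. By Lemma 2.2, stationarity gives $\rho\le O(m)(1+\ln(1/t))$. For large $C$ it follows that $t\le\varepsilon^2$ and $0<\frac12-\gamma\le\varepsilon^2$. So the claims hold at the first iterate, with $\varepsilon^2$ as the bound outside $J$.

By Lemma 2.1(a), the step sizes along $\Gamma$ sum to at most $4/\rho\le1/2$. Since $\nu\le\max_j\pi_j$, Lemma 2.1(b) shows that the largest product never rises above its value at the first iterate. In particular $\nu<1$. The same lemma now shows that a step $\alpha$ multiplies $\ln(1/\pi_j)$ by at least $1-\alpha$. These factors have product at least $1/2$. □

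**Lemma 6.2** *There are affine functions $v_0,\dots,v_m$ of $x$ such that, on $\Gamma$,*

$$v_0=1+x^Ts-n/2+O(4^{-m}),\qquad v_l=\Lambda^l(v_0)+O(4^{-m}).$$

*Proof.* By Lemma 2.3, the vector $x_{\mathcal C}-\frac12x_{\rm I}\,p_{\mathcal C}$ satisfies (15), and this defines the $v_l$. Likewise, $s_{\mathcal C}-\frac12s_{\rm II}(e-p)_{\mathcal C}$ satisfies (16).

Consider first a point of $\Gamma$ with $s_{\rm I}\ge1$ and $x_{\rm II}\ge1$. By Lemma 6.1, $x_{\rm I},s_{\rm II}\le\varepsilon$. So the point itself satisfies (15) up to $O(64^m\varepsilon)$ and (16) up to $O(\varepsilon)$. Downward induction in (16), using $y_l^\pm>0$, gives

$$\omega_l/3\le y_l^++y_l^-\le\omega_l+O(2^m\varepsilon),\qquad s_j=\bar s_j(1+O(8^{-m}))\quad(j\in J).\tag{17}$$

The last estimate and $n\le2^m$ yield the formula for $v_0$.

Since $y_l^\pm z_l^\pm\le\varepsilon$, the lower bound in (17) gives $\min(z_l^+,z_l^-)=O(64^m\varepsilon)$. By (15), $v_l=\Lambda(v_{l-1})+O(64^m\varepsilon)$. As $\Lambda$ is 2-Lipschitz, the formula for $v_l$ follows.

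It remains to remove the assumption on $s_{\rm I}$ and $x_{\rm II}$. The value $v_0$ is within $O(4^{-m})$ of $[0,1]$. Hence $v_l\le1+O(2^{-m})$, and so $x_{l,-}\le\frac32+O(2^{-m})$. By (17) and Lemma 6.1, we also have $s_{l,+}\le\frac32+O(2^{-m})$, and $x_j\le\frac34+O(2^{-m})$ wherever $p_j=1/2$. Insert these bounds, (17) and nonnegativity into

$$(e-p)^T(x-\bar x)=0,\qquad p^T(s-\bar s)=0 .$$

We obtain $x_{\rm II},s_{\rm I}\ge\frac32-O(m2^{-m})>\frac54$. Both variables are close to $3/2$ at the start of $\Gamma$. By continuity, neither can fall to $1$ on $\Gamma$. □

**Theorem 6.1** *Let $Cm^2\le\rho\le n\le2^m$. There is a linear program with $n$ variables, $m+1$ equality constraints and integer data of $O(m)$ bits each, for which $(e,e)$ lies on the central path and the algorithm started there cannot reduce the duality gap from $n$ to $n/3$ in fewer than $2^{m-1}$ iterations.*

*Proof.* Suppose that the gap reaches $n/3$. Then $\Gamma$ ends at gap $n/2-1$, and along it $v_0$ moves continuously from $1+O(4^{-m})$ to $O(4^{-m})$. Mark the first points at which $v_0=k2^{-m}$, for $k=2^m-1,\dots,1$. The values $\Lambda^m(k2^{-m})$ alternate between $0$ and $1$. By Lemma 6.2, so does the affine function $v_m$ at the marked points, up to $O(4^{-m})$. No segment of $\Gamma$ can therefore contain three marked points, and $\Gamma$ has at least $2^{m-1}$ segments. □

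Taking $m=\lfloor\sqrt{\rho/C}\rfloor$ gives $2^{\Omega(\sqrt n)}$ iterations for $\rho=n$ and $2^{\Omega(n^{1/4})}$ for $\rho=\sqrt n$. The bound is superpolynomial in the input length whenever $\rho/\ln^2n\to\infty$.

Several questions remain. We have not estimated $\rho_0$ or $\rho_1$, and the proof makes $\rho_1$ very large. The behavior between these constants is open, and we have not treated $\rho>n$. Theorem 5.1 applies equally to global minimization along the ray, but the proof of Theorem 3.1 uses the first stationary point. Finally, we do not know whether convergence to a non-optimal pair can occur with rational data.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 140–178, 2018.

[2] M. Karimi, S. Luo and L. Tunçel, "Primal-dual entropy-based interior-point algorithms for linear optimization," *RAIRO Operations Research*, vol. 51, pp. 299–328, 2017; arXiv:1410.8226.

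[3] V. Klee and G. J. Minty, "How good is the simplex algorithm?," in *Inequalities III* (O. Shisha, ed.), Academic Press, New York, pp. 159–175, 1972.

[4] M. Kojima, S. Mizuno and A. Yoshise, "A primal-dual interior point algorithm for linear programming," in *Progress in Mathematical Programming* (N. Megiddo, ed.), Springer, New York, pp. 29–47, 1989.

[5] M. Kojima, S. Mizuno and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming*, vol. 50, pp. 331–342, 1991.

[6] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999," *SIAM Journal on Optimization*, vol. 7, pp. 34–46, 1997.

[7] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Mathematics of Operations Research*, vol. 14, pp. 97–146, 1989.

[8] M. Muramatsu and R. J. Vanderbei, "Primal-dual affine-scaling algorithms fail for semidefinite programming," *Mathematics of Operations Research*, vol. 24, pp. 149–175, 1999.

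[9] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.

[10] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, pp. 233–252, 1996.

[11] L. Tunçel and M. J. Todd, "On the interplay among entropy, variable metrics and potential functions in interior-point algorithms," Technical Report 1135, School of OR and IE, Cornell University, Ithaca, NY, 1995.

[12] A. Tychonoff, "Ein Fixpunktsatz," *Mathematische Annalen*, vol. 111, pp. 767–776, 1935.

[13] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," *Mathematical Programming*, vol. 88, pp. 565–574, 2000.

[14] P. Wolfe, "On the convergence of gradient methods under constraint," *IBM Journal of Research and Development*, vol. 16, pp. 407–411, 1972.
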